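\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ut}{u^\dagger}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Dom}{Dom}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assume}{Assumption}

\title[Averaging and Adjoint-Free Filtering]{Averaged 3DVAR Attains the Minimax Rate among Adjoint-Free Filters for Conservative Linear Systems}
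\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jones \& Simpson (2021), \cite{JS}, showed that iterate averaging makes 3DVAR converge when a static unknown is observed repeatedly. We ask how close this inexpensive method comes to the Kalman filter when the unknown evolves in time, and whether another inexpensive method can come closer.

We consider linear Gaussian systems with no model noise, whose prior covariance and error norm are preserved by the dynamics. The observation operator is an arbitrary bounded operator. Run 3DVAR with the prior covariance scaled by $k^{-1/2}$ at step $k$, and average its iterates along the flow. We prove that its mean square error after $N$ observations is at most a constant times that of the Kalman filter after $\lfloor\sqrt N\rfloor$ observations. The constant depends only on the signal to noise ratio. In the worst case over such systems, with the dimension unrestricted, this cannot be improved by any algorithm that sees the dynamics only through a dimension independent number of forward runs. This includes ensemble methods. In the same worst case sense, $\sqrt N$ is replaced by $N^{1/3}$ for averaged 3DVAR with a fixed gain, and by $N^{2/3}$ for the best method using order $N$ forward and adjoint runs. Without averaging, 3DVAR with either gain has no uniform rate.
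\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the recovery of the current state $\ut_N$ of the system
\begin{subequations}
\label{e:system}
\begin{align}
\ut_k &= M\ut_{k-1}+\xi_k, & \xi_k&\sim N(0,Q),\quad \ut_0\sim N(0,\Sigma),\\
y_k &= A\ut_k+\eta_k, & \eta_k&\sim N(0,\gamma^2 I),
\end{align}
\end{subequations}
from the data $y_1,\dots,y_N$. Here $M:X\to X$ and $A:X\to Y$ are bounded operators on real separable Hilbert spaces, and $\ut_0$, $\xi_k$, $\eta_k$ are independent. The covariances $\Sigma$ and $Q$ are bounded and nonnegative. A Gaussian variable whose covariance is not trace class is understood, like white noise, through its linear functionals.

The choice $M=I$, $Q=0$ is the artificial dynamical system through which Iglesias, Lin, Lu, \& Stuart, \cite{ILLS}, applied filters to statistical inverse problems. The Kalman filter is optimal for it, but has to update a covariance operator. 3DVAR freezes the covariance, and then fails to converge. In \cite{JS}, the starting point of the present work, Jones \& Simpson found that averaging the iterates restores convergence.

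For $M=I$, the sample mean of the data is a sufficient statistic, and a single regularized solve can replace the filter. With nontrivial dynamics there is no such shortcut. Information about unobserved components then arrives only through $M$, which is usually available only as a simulation code, often with no adjoint. For conservative dynamics we determine, up to constants and in the worst case, how much accuracy averaged 3DVAR gives up. We also show that every adjoint-free method gives up as much, unless its number of model runs grows with the dimension.

\subsection{Filtering Algorithms}

The Kalman filter computes the mean $m_k$ and covariance $C_k$ of $\ut_k$ given $y_1,\dots,y_k$. Starting from $m_0=0$ and $C_0=\Sigma$, and writing $\hat C_k=MC_{k-1}M^*+Q$,
\begin{subequations}
\begin{align}
m_k&=Mm_{k-1}+K_k(y_k-AMm_{k-1}),\qquad C_k=(I-K_kA)\hat C_k,\\
K_k&=\hat C_kA^*(A\hat C_kA^*+\gamma^2I)^{-1}.
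\end{align}
\end{subequations}
3DVAR uses a multiple $\kappa_k\Sigma$ of the prior covariance in place of $\hat C_k$. Starting from $u_0=0$,
\begin{subequations}
\label{e:3dvar}
\begin{align}
u_k&=Mu_{k-1}+\calK_k(y_k-AMu_{k-1}),\\
\calK_k&=\kappa_k\Sigma A^*(\kappa_kA\Sigma A^*+\gamma^2I)^{-1}.
\end{align}
\end{subequations}
Throughout, $\kappa_1\ge\kappa_2\ge\dots>0$ are scalars, and $\bar\kappa=\max\{1,\kappa_1\}$. The method of \cite{ILLS,JS} has the fixed value $\kappa_k=\gamma^2/\alpha$. See \cite{LSZ} for both filters, and for the ensemble Kalman filter (EnKF) and 4DVAR.

Since the iterates estimate the state at different times, we move them to a common time before averaging:
\begin{equation}
\label{e:avg}
\bar u_N=\frac1N\sum_{k=1}^N M^{N-k}u_k=\frac{N-1}{N}M\bar u_{N-1}+\frac1N u_N.
\end{equation}
Together, \eqref{e:3dvar} and \eqref{e:avg} store two state vectors and apply $M$ twice per observation. They do not use $M^*$ or $M^{-1}$.

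\subsection{Key Assumptions and Prior Results}

Our basic estimate requires only that $\Sigma$ be the climatological covariance of the signal.

\begin{assume}
\label{a1}
The signal is stationary: $M\Sigma M^*+Q=\Sigma$.
\end{assume}

Convergence rates are obtained for systems satisfying the next assumption, which we call \emph{conservative}.

\begin{assume}
\label{a2}
~
\begin{enumerate}
\item $Q=0$ and $M\Sigma M^*=\Sigma$.
\item Errors are measured by $\|W^{1/2}\bullet\|$, where $W\succeq0$ is bounded, $M^*WM=W$, and $\Tr(W^{1/2}\Sigma W^{1/2})<\infty$.
\end{enumerate}
\end{assume}

Here $\preceq$ is the order of quadratic forms. Assumption \ref{a2} holds when $Q=0$, $M$ is orthogonal and commutes with a trace class $\Sigma$, and $W=\Sigma^t$ with $t\ge0$. This covers the static problem in the norms of \cite{JS}. It also covers wave and Schr\"odinger propagators on bounded domains, with $\Sigma$ a sufficiently negative power of the Laplacian. Neither assumption restricts $A$. We write
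\begin{equation}
\rho=\frac{\|A\Sigma A^*\|}{\gamma^2},\qquad
\calR(\hat u_N)=\E\|W^{1/2}(\hat u_N-\ut_N)\|^2,\qquad
\eps_n=\calR(m_n)
\end{equation}
for the signal to noise ratio of one observation, the mean square error of an estimate of $\ut_N$, and the error of the Kalman filter after $n$ observations. By stationarity, $\eps_n=\Tr(W^{1/2}C_nW^{1/2})$ is nonincreasing.

The expectation in $\calR$ includes the draw of $\ut_0$, whereas \cite{ILLS,JS} fix the truth. Our upper bounds apply to fixed truths $\ut_0=\Sigma^{1/2}z$ as well, because the mean square error of a linear filter is then at most $\max\{1,\|z\|^2\}\calR$.

The closest earlier result is the following.

\begin{thm}[Jones \& Simpson, \cite{JS}]
Let $M=I$, $Q=0$, and let $\kappa_k$ be constant. Suppose that $\Sigma$ is positive definite and trace class, that $\|Av\|\asymp\|\Sigma^{\nu/2}v\|$ for some $\nu>0$, and that the fixed truth lies in $\Dom(\Sigma^{-s/2})$ with $0\le s\le\nu+2$. If $t\in[0,\nu]$, $\tau\in[0,1]$ and $\Sigma^{t+1-\tau(1+\nu)}$ is trace class, then
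\[
\E\|\Sigma^{t/2}(\bar u_N-\ut)\|^2\lesssim N^{-\frac{s+t}{1+\nu}}+N^{-\tau}.
\]
\end{thm}

Continuous time filters for the static problem are studied in \cite{LNW}. Averaging goes back to Ruppert, \cite{Ruppert}, and Polyak \& Juditsky, \cite{PJ}; fixed gains with i.i.d.\ observation operators are treated in \cite{BM}. For nontrivial dynamics, Lee, McDougall, \& Stuart, \cite{LMS}, proved that the Kalman filter converges for fully observed linear waves, under simultaneous diagonalization. Results for fixed gains typically assume exact observability, \cite{RTW}, or that sufficiently many modes are observed, \cite{Brett}, and noisy data leave an error set by the noise level.

Our lower bounds draw on work about the number of matrix-vector products needed in linear algebra. Derezi\'nski, Epperly, \& Meyer, \cite{DEM}, proved that solving a random orthogonal linear system without the transpose takes a number of products proportional to the dimension; see also \cite{BHOT,HHT}. The reduction of adaptive algorithms to Krylov methods is due to Chewi et al., \cite{Chewi}, and is developed further in \cite{DEM,Shamir}. In those problems the right hand side is fixed. In filtering, each new observation supplies information that could substitute for the adjoint, and the question is how many observations are needed.

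\subsection{Main Results}

We begin with a comparison of covariance operators. For an interval $J\subset\{1,\dots,N\}$ and $\theta>0$, let $P_J(\theta)$ be the conditional covariance of $\ut_N$ given only $(y_k)_{k\in J}$, when the noise variance $\gamma^2$ is replaced by $\theta\gamma^2$. It is the error covariance of a Kalman forecast made from the window $J$.

\begin{thm}
\label{t:compare}
Under Assumption \ref{a1}, partition $\{1,\dots,N\}$ into intervals $J$ in any way, and set
\[
\theta_J=\frac1N\Big(\frac{|J|}{\kappa_N}+\rho^2\Big\lfloor\frac{|J|^2}{4}\Big\rfloor\sum_{k\in J}\kappa_k\Big).
\]
Then
\[
\Cov(\bar u_N-\ut_N)\preceq2\bar\kappa\sum_J\frac{|J|}{N}\,P_J(\theta_J).
\]
\end{thm}

The partition plays no role in the algorithm, so we are free to optimize over it.

\begin{thm}
\label{t:upper}
Under Assumption \ref{a2}, for all $1\le n\le N$,
\begin{equation}
\label{e:upper}
\calR(\bar u_N)\le2\bar\kappa\Big(1+\frac{2n}{N\kappa_N}+\frac{2\rho^2n^3}{N^2}\sum_{k=1}^N\kappa_k\Big)\eps_n.
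\end{equation}
In particular,
\begin{align}
\calR(\bar u_N)&\le(6+8\rho^2)\,\eps_{\lfloor N^{1/2}\rfloor} &&\text{if }\kappa_k=k^{-1/2},\label{e:sqrt}\\
\calR(\bar u_N)&\le2\bar\kappa(1+2\kappa^{-1}+2\rho^2\kappa)\,\eps_{\lfloor N^{1/3}\rfloor} &&\text{if }\kappa_k=\kappa.\label{e:cube}
\end{align}
\end{thm}

Since $\calR(\bar u_N)\ge\eps_N$, averaged 3DVAR with any fixed gain converges on a conservative system \emph{if and only if} the Kalman filter does. If $\eps_n$ is of the order of a negative power of $\log n$, as in severely ill-posed problems, the two have the same rate. They also have the same rate under a dynamic form of the norm equivalence used in \cite{JS}.

\begin{cor}
\label{c:link}
Let $Q=0$, let $M$ be orthogonal and commute with $\Sigma$, and let $\kappa_k=\kappa$. If $\sum_{k=1}^{n_0}\|AM^kv\|^2\asymp\|\Sigma^{\nu/2}v\|^2$ for some $n_0\geq1$ and $\nu\ge0$, then
\[
C_N\preceq\Cov(\bar u_N-\ut_N)\preceq\Lambda C_N\qquad\text{for all }N\ge n_0,
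\]
with $\Lambda$ independent of $N$. If $M=I$ and $\kappa=1$, this holds with $\Lambda=2$ for every bounded $A$ and all $N$.
\end{cor}

Our central result is that the square root in \eqref{e:sqrt} is unavoidable without an adjoint. Call $r:[1,\infty)\to(0,\infty)$ a \emph{rate} if $r(t)$ is nonincreasing and $t\,r(t)$ is nondecreasing. An example is $r(t)=t^{-\beta}$ with $0<\beta\le1$. Let $\calS(r)$ be the class of conservative systems, of arbitrary finite dimension, for which
\[
\rho\le1\qquad\text{and}\qquad\eps_n\le r(n)\quad\text{for all }n\ge1.
\]
An \emph{algorithm} is given $r$, $A$, $\Sigma$, $\gamma$, $W$ and $y_1,\dots,y_N$, and returns an estimate of $\ut_N$. Its only other access to $M$ is through \emph{forward runs}, $v\mapsto Mv$, and, when permitted, \emph{adjoint runs}, $v\mapsto M^*v$. It may be nonlinear, adaptive and randomized, with unlimited memory and arithmetic. Define
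\[
\calM_{\rm f}(N,D)=\inf_{\hat u_N}\ \sup_{\calS(r)}\ \calR(\hat u_N),
\]
where the infimum is over algorithms making at most $D$ forward runs. Define $\calM_{\rm fa}(N,D)$ in the same way, allowing $D$ runs of either kind.

\begin{thm}
\label{t:forward}
For every rate $r$, every $N\ge1$ and every $D\ge2N$,
\[
\tfrac1{192}\,r(\sqrt N)\le\calM_{\rm f}(N,D)\le28\,r(\sqrt N).
\]
The upper bound is achieved by $\bar u_N$ with $\kappa_k=k^{-1/2}$. The lower bound already holds on systems of dimension $4(N+D)\lceil\sqrt N\rceil$.
\end{thm}

Neither bound depends on $D$. An EnKF with a fixed number of members is one of the competing algorithms, whatever inflation or localization it uses. In the worst case it therefore gains at most an absolute constant over \eqref{e:avg}, which needs no knowledge of $r$ or of the horizon $N$. With an adjoint, additional computation does help.

\begin{thm}
\label{t:adjoint}
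For every rate $r$, every $N\ge1$ and $2N\le D\le2N^{3/2}$,
\[
2^{-10}\,r(D^{2/3})\le\calM_{\rm fa}(N,D)\le16\,r(D^{2/3}).
\]
The upper bound is achieved by a truncated 4DVAR iteration.
\end{thm}

Finally, the decay $k^{-1/2}$ is the best power law, and the averaging cannot be omitted.

\begin{thm}
\label{t:schedule}
Let $\kappa_k=\kappa k^{-a}$ with $\kappa>0$ and $0\le a<1$. For every rate $r$ and every $N\geq1$, with constants depending only on $\kappa$ and $a$,
\[
\sup_{\calS(r)}\calR(\bar u_N)\asymp r\big(N^{\min\{1-a,\,(1+a)/3\}}\big),
\qquad
\sup_{\calS(r)}\calR(u_N)\gtrsim r(1).
\]
\end{thm}

To summarize, if $r(t)=t^{-\beta}$ with $0<\beta\le1$, the worst case errors over $\calS(r)$ have the following orders.
\begin{center}
\begin{tabular}{ll}
\hline
3DVAR without averaging, $0\le a<1$ & no decay\\
Averaged 3DVAR, fixed gain & $N^{-\beta/3}$\\
Averaged 3DVAR, $\kappa_k=k^{-1/2}$ & $N^{-\beta/2}$\\
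Best adjoint-free algorithm, any $D\ge2N$ & $N^{-\beta/2}$\\
Best algorithm with an adjoint, $D=2N$ & $N^{-2\beta/3}$\\
Best algorithm with an adjoint, $D=\lfloor2N^{3/2}\rfloor$ & $N^{-\beta}$\\
\hline
\end{tabular}
\end{center}

\subsection{Outline}
Section \ref{s:prelim} collects the identities and estimates on which the proofs rest. Section \ref{s:upper} proves Theorems \ref{t:compare} and \ref{t:upper} and Corollary \ref{c:link}. Theorem \ref{t:schedule} is proved in Section \ref{s:schedule}, and Theorems \ref{t:forward} and \ref{t:adjoint} in Section \ref{s:minimax}. Section \ref{s:disc} comments on the scope of the results.

\section{Preliminary Results}
\label{s:prelim}

We first rewrite \eqref{e:system} as a static problem with a varying observation operator. Let Assumption \ref{a1} hold. Let $z$ be white noise on $H=X^{N+1}$, let $\pi_0,\dots,\pi_N$ be the coordinate maps, and set
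\[
T_0=\Sigma^{1/2}\pi_0,\qquad T_k=MT_{k-1}+Q^{1/2}\pi_k,\qquad B_k=\gamma^{-1}AT_k,\qquad G_J=\sum_{k\in J}B_k^*B_k.
\]
We may take $\ut_k=T_kz$. Stationarity gives $T_lT_k^*=M^{l-k}\Sigma$ for $l\ge k$, and so $\|B_k\|^2=\rho$. Gaussian conditioning gives
\begin{equation}
\label{e:PJ}
P_J(\theta)=T_N(I+\theta^{-1}G_J)^{-1}T_N^*,\qquad C_N=P_{\{1,\dots,N\}}(1).
\end{equation}
When $Q=0$ we simply use $H=X$ and $T_k=M^k\Sigma^{1/2}$.

\begin{lem}
\label{l:lift}
Define $e_0=-z$ and $(I+\kappa_kB_k^*B_k)e_k=e_{k-1}+\kappa_k\gamma^{-1}B_k^*\eta_k$. Then
\[
u_N-\ut_N=T_Ne_N,\qquad\bar u_N-\ut_N=\frac1N\sum_{k=1}^NT_Ne_k.
\]
\end{lem}

\begin{proof}
The variables $z_k=z+e_k$ satisfy $z_0=0$ and
\[
z_k=z_{k-1}+\kappa_kB_k^*(I+\kappa_kB_kB_k^*)^{-1}(\gamma^{-1}y_k-B_kz_{k-1}).
\]
Thus $z_k$ is a sum of terms $T_j^*v_j$ with $j\le k$, which implies $T_lz_k=M^{l-k}T_kz_k$ for $l\ge k$. Applying $T_k$ to the recursion now shows that $T_kz_k$ satisfies \eqref{e:3dvar}. Hence $T_Nz_k=M^{N-k}u_k$, and both identities follow.
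\end{proof}

For $f=(f_1,\dots,f_N)\in H^N$, solve the backward equation
\begin{equation}
\label{e:dual}
(I+\kappa_kB_k^*B_k)p_k=p_{k+1}+f_k,\qquad p_{N+1}=0,
\end{equation}
and put $\calE(f)=\|p_1\|^2+\sum_k\kappa_k\|B_kp_k\|^2$. As $p$ is linear in $f$, $\calE^{1/2}$ is a seminorm.

\begin{lem}
\label{l:dual}
$\Var\big(\sum_k\inner{f_k}{e_k}\big)=\|p_1\|^2+\sum_k\kappa_k^2\|B_kp_k\|^2\le\bar\kappa\,\calE(f)$.
\end{lem}

\begin{proof}
The two recursions give $\inner{p_{k+1}+f_k}{e_k}=\inner{p_k}{e_{k-1}}+\kappa_k\gamma^{-1}\inner{B_kp_k}{\eta_k}$. Summing over $k$,
\[
\sum_k\inner{f_k}{e_k}=-\inner{p_1}{z}+\sum_k\kappa_k\gamma^{-1}\inner{B_kp_k}{\eta_k},
\]
and the terms on the right are independent.
\end{proof}

The operators $B_k^*B_k$ need not commute, so the spectral calculus of \cite{JS} is unavailable. The next lemma replaces it. Its proof is an energy estimate of the kind used for the LMS algorithm in \cite{HSK}. Part (b) is modeled on the variational bounds for variances of nonreversible Markov processes, \cite{KLO}.

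\begin{lem}
\label{l:energy}
~
\begin{enumerate}
\item[(a)] $\calE(f)^{1/2}\le\sum_k\|f_k\|$.
\item[(b)] If $f_k=g_k-g_{k+1}+B_k^*h_k$ for $1\le k\le N$, with $g_1=g_{N+1}=0$, then
\[
\calE(f)\le\sum_{k=1}^N\big(\kappa_k^{-1}\|h_k\|^2+\kappa_k\|B_kg_k\|^2\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
For (a), the triangle inequality lets us assume that only $f_l$ is nonzero. Then $p_k=0$ for $k>l$. By \eqref{e:dual}, $\|p_k\|^2+2\kappa_k\|B_kp_k\|^2\le\|p_{k+1}+f_k\|^2$. Summing over $k\le l$ gives $\calE(f)\le\|f_l\|^2$.

For (b), let $q_k=p_k-g_k$, $v_k=\kappa_kB_kp_k$ and $b_k=\kappa_kB_kg_k$. Then $q_k-q_{k+1}=B_k^*(h_k-v_k)$, so
\begin{align*}
\|q_k\|^2-\|q_{k+1}\|^2&\le2\inner{q_k-q_{k+1}}{q_k}=2\kappa_k^{-1}\inner{h_k-v_k}{v_k-b_k}\\
&=\kappa_k^{-1}\big(\|h_k\|^2+\|b_k\|^2-\|v_k\|^2-\|h_k+b_k-v_k\|^2\big).
\end{align*}
Discard the last square and sum over $k$, using $q_1=p_1$ and $q_{N+1}=0$.
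\end{proof}

For the lower bounds we need a supply of systems in $\calS(r)$. We will often use that a rate satisfies $r(\lambda t)\ge r(t)/\lambda$ for $\lambda\ge1$.

\begin{lem}
\label{l:member}
Let $\dim X<\infty$, $\Sigma=I$, $Q=0$, $\gamma=1$, $\|A\|\le1$, and let $M$ be orthogonal. Suppose that for an integer $L\geq1$ and some $\mu\in(0,1]$,
\begin{equation}
\label{e:gram}
\sum_{k=1}^L\|AM^kv\|^2\ge\mu\|v\|^2\qquad\text{for all }v\in X.
\end{equation}
Then the system belongs to $\calS(r)$ when $W=\dfrac{\mu\,r(L)}{\dim X}I$.
\end{lem}

\begin{proof}
Since $M$ is orthogonal, \eqref{e:gram} holds on every window of length $L$. By \eqref{e:PJ}, $\|C_n\|\le(1+\mu\lfloor n/L\rfloor)^{-1}\le\mu^{-1}\min\{1,L/n\}$. Hence $\eps_n\le r(L)\min\{1,L/n\}\le r(n)$.
\end{proof}

We also use a standard consequence of the invariance of Haar measure; compare Theorem 3.1 of \cite{DEM}. Say that a random orthogonal matrix $U$ is \emph{uniform off} a subspace $E$ if $U|_E$ is fixed and $U:E^\perp\to(UE)^\perp$ is a uniformly distributed isometry. Suppose that we condition such a $U$ on $Ue$, for a fixed $e\perp E$, or on $U^*e$, for a fixed $e\perp UE$. It then becomes uniform off $E+\R e$, or off $E+\R U^*e$, respectively. The following is a mean square version of Theorem 3.3 of \cite{DEM}.

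\begin{lem}
\label{l:haar}
Let $U$ be a Haar distributed orthogonal $d\times d$ matrix, and let $w\sim N(0,I_d)$ be independent of $U$. Let $\hat x$ be computed from $w$, from side information independent of $(U,w)$, and from at most $q<d$ adaptively chosen products $v\mapsto Uv$. Then $\E\|\hat x-U^*w\|^2\ge d-q$.
\end{lem}

\begin{proof}
Condition on $w$ and on the side information, and let $x=U^*w$. By Gram--Schmidt, we may assume that there are exactly $q$ queries and that they are orthonormal. Let $E_t$ be the span of the first $t$ queries, and let $x_t$ be the projection of $x$ onto $E_t^\perp$. Given the first $t$ answers, $U$ is uniform off $E_t$. So $x-x_t$ and $\|x_t\|$ are determined, and the direction of $x_t$ is uniform in $E_t^\perp$. The next query is a determined unit vector of $E_t^\perp$, and therefore
\[
\E\|x_{t+1}\|^2=\Big(1-\frac1{d-t}\Big)\E\|x_t\|^2.
\]
This gives $\E\|x_q\|^2=(1-q/d)\|w\|^2$. Given all the answers, $x_q$ has mean zero and $\hat x-(x-x_q)$ is determined. Hence $\E\|\hat x-x\|^2\ge\E\|x_q\|^2$. It remains to average over $w$.
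\end{proof}

\section{Analysis of the Averaged Filter}
\label{s:upper}

\subsection{Stationary Case}

In each window we split a test functional into the part that the window resolves and a remainder. The remainder is handled by Lemma \ref{l:energy}(a), and the resolved part by Lemma \ref{l:energy}(b). Passing in this way from the observability of a free evolution to a bound on a damped one is in the spirit of Haraux, \cite{Haraux}.

\begin{proof}[Proof of Theorem \ref{t:compare}]
Fix $\psi\in X$, and let $x=T_N^*\psi$ and $f_k=x/N$. By Lemmas \ref{l:lift} and \ref{l:dual},
\[
\Var\inner{\psi}{\bar u_N-\ut_N}\le\bar\kappa\,\calE(f).
\]
Let $w_J=|J|/N$ and $x_J=(I+\theta_J^{-1}G_J)^{-1}x$. Write $f=f'+f''$, where, for $k\in J$,
\[
f_k'=\frac{x_J}{N},\qquad f_k''=\frac{x-x_J}{N}=\frac{G_Jx_J}{N\theta_J}.
\]
Lemma \ref{l:energy}(a) and Jensen's inequality give
\begin{equation}
\label{e:fprime}
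\calE(f')\le\Big(\sum_Jw_J\|x_J\|\Big)^2\le\sum_Jw_J\|x_J\|^2.
\end{equation}

To estimate $\calE(f'')$, set $g_{N+1}=0$ and, for $k\in J$,
\[
h_k=\frac{w_J}{\theta_J}B_kx_J,\qquad g_k=\sum_{l\in J,\ l\ge k}(f_l''-B_l^*h_l).
\]
Observe that $f_k''=|J|^{-1}\sum_{l\in J}B_l^*h_l$. Consequently $g$ vanishes at the first index of every interval, and $f_k''=g_k-g_{k+1}+B_k^*h_k$ for all $k$. If $i$ is the number of $l\in J$ with $l\ge k$, then
\[
g_k=\sum_{l\in J}\Big(\frac i{|J|}-1_{\{l\ge k\}}\Big)B_l^*h_l.
\]
The squares of these coefficients sum to $i(|J|-i)/|J|$. By the Cauchy--Schwarz inequality,
\[
\|B_kg_k\|^2\le\frac{\rho^2}{|J|}\Big\lfloor\frac{|J|^2}4\Big\rfloor\sum_{l\in J}\|h_l\|^2.
\]
Now Lemma \ref{l:energy}(b), the bound $\kappa_k\ge\kappa_N$ and the definition of $\theta_J$ yield
\begin{equation}
\label{e:fsecond}
\calE(f'')\le\sum_J\frac{\theta_J}{w_J}\sum_{l\in J}\|h_l\|^2=\sum_Jw_J\theta_J^{-1}\inner{x_J}{G_Jx_J}.
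\end{equation}
Since $\calE(f)\le2\calE(f')+2\calE(f'')$, equations \eqref{e:fprime}, \eqref{e:fsecond} and \eqref{e:PJ} give
\[
\calE(f)\le2\sum_Jw_J\inner{x_J}{(I+\theta_J^{-1}G_J)x_J}=2\sum_Jw_J\inner{\psi}{P_J(\theta_J)\psi}.\qedhere
\]
\end{proof}

\subsection{Conservative Case}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Choose a partition with $n\le|J|<2n$ for every $J$. For $\lambda\ge0$ we have $(1+\lambda/\theta)^{-1}\le(1+\theta)(1+\lambda)^{-1}$, so $P_J(\theta)\preceq(1+\theta)P_J(1)$. Stationarity and $Q=0$ give
\[
P_J(1)=M^jC_{|J|}(M^*)^j,\qquad j=N-\max J.
\]
Because $\|W^{1/2}Mv\|=\|W^{1/2}v\|$ for all $v$,
\[
\Tr(W^{1/2}P_J(1)W^{1/2})=\|W^{1/2}M^jC_{|J|}^{1/2}\|_{\rm HS}^2=\eps_{|J|}\le\eps_n.
\]
Theorem \ref{t:compare} therefore gives $\calR(\bar u_N)\le2\bar\kappa(1+\sum_Jw_J\theta_J)\eps_n$, and
\[
\sum_Jw_J\theta_J\le\frac{2n}{N\kappa_N}+\frac{2n}N\cdot\frac{\rho^2n^2}N\sum_{k=1}^N\kappa_k.
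\]
This is \eqref{e:upper}. For \eqref{e:sqrt}, take $n=\lfloor N^{1/2}\rfloor$ and use $\sum_{k\le N}k^{-1/2}\le2N^{1/2}$. For \eqref{e:cube}, take $n=\lfloor N^{1/3}\rfloor$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:link}]
The left inequality expresses the optimality of the conditional mean. Since $M$ preserves $\|\Sigma^{\nu/2}\bullet\|$, the hypothesis holds on every window of length $n_0$. So $G_J\asymp|J|\,\Sigma^{1+\nu}$ as quadratic forms, uniformly over intervals with $|J|\ge n_0$. Use a partition with $n_0\le|J|<2n_0$. Then $\theta_J\lesssim1/N$, and $\theta_J^{-1}G_J\succeq c\,G_{\{1,\dots,N\}}$ for some $c\in(0,1]$ independent of $N$ and $J$. Inversion reverses the order of positive operators, so $P_J(\theta_J)\preceq c^{-1}C_N$, and Theorem \ref{t:compare} applies.

If $M=I$ and $\kappa=1$, use the partition into single points. Then $\theta_J=1/N$ and $P_J(\theta_J)=C_N$.
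\end{proof}

\section{Analysis of the Gain Schedule}
\label{s:schedule}

In this section $\kappa_k=\kappa k^{-a}$, and implied constants depend only on $\kappa$ and $a$. Every example here and in Section \ref{s:minimax} has $\Sigma=I$, $Q=0$ and $\gamma=1$.

\subsection{With Averaging}

A small gain learns weakly observed components slowly. A large gain pins the observed components to the data, and this prevents errors in the other components from being carried into view. The next two propositions quantify these effects.

\begin{prop}
\label{p:small}
$\sup_{\calS(r)}\calR(\bar u_N)\gtrsim r(N^{1-a})$.
\end{prop}

\begin{proof}
Take $X=Y=\R$, $M=1$ and $A=L^{-1/2}$, where $L=\lceil2\sum_{k\le N}\kappa_k\rceil\lesssim N^{1-a}$. Lemma \ref{l:member} applies with $\mu=1$. For $k\le N$, the coefficient of $-\ut_0$ in $u_k-\ut_k$ is $\prod_{j\le k}(1+\kappa_j/L)^{-1}\ge\frac12$. The noise is independent of $\ut_0$, so $\calR(\bar u_N)\ge r(L)/4$.
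\end{proof}

\begin{prop}
\label{p:large}
$\sup_{\calS(r)}\calR(\bar u_N)\gtrsim r(N^{(1+a)/3})$.
\end{prop}

\begin{proof}
Take $X=Y=\R^3$ and unit vectors $e,v$ with $\inner ev=2^{-1/2}$. Let $A=I-vv^*$. For an integer $l\geq1$ chosen below, let $M$ be the rotation about $e$ through the angle $\delta=l^{-3/2}$. Since $\inner v{M^lv}=\cos^2(l\delta/2)$, every $x\in\R^3$ satisfies
\[
\|Ax\|^2+\|AM^lx\|^2\ge\big(1-|\inner v{M^lv}|\big)\|x\|^2\ge(l\delta/\pi)^2\|x\|^2.
\]
Pairing the times $k$ and $k+l$ gives \eqref{e:gram} with $L=2l$ and $\mu=\pi^{-2}$. Choose $W$ by Lemma \ref{l:member}.

The coefficient $w_k\in\R^3$ of $-\inner v{\ut_0}$ in $u_k-\ut_k$ satisfies
\[
w_0=v,\qquad w_k=\Big(I-\frac{\kappa_k}{1+\kappa_k}A\Big)Mw_{k-1}.
\]
We have $\|w_k\|\le1$ and $\|M-I\|\le\delta$, so $\|Aw_k\|\le(\|Aw_{k-1}\|+\delta)/(1+\kappa_k)$. By induction, $\|Aw_k\|\le\delta/\kappa_N$ for $k\le N$. Moreover,
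\[
\inner v{w_k}=\inner v{Mv}\inner v{w_{k-1}}+\inner{M^*v-v}{Aw_{k-1}},
\]
and $0\le1-\inner v{Mv}\le\delta^2$. So $\inner v{w_k}$ changes by at most $\delta^2(1+\kappa_N^{-1})$ in each step, and
\[
\|w_k-v\|\le N\delta^2(1+\kappa_N^{-1})+\delta\kappa_N^{-1},\qquad k\le N.
\]
Take $l=\lceil CN^{(1+a)/3}\rceil$. The right side is at most $C^{-3}(1+\kappa^{-1})+C^{-3/2}\kappa^{-1}$, which is below $\frac14$ for a suitable $C=C(\kappa)$. As $M^*e=e$, the coefficient of $-\inner v{\ut_0}$ in $\inner e{\bar u_N-\ut_N}$ is $N^{-1}\sum_k\inner e{w_k}\ge2^{-1/2}-\frac14$. Hence $\calR(\bar u_N)\gtrsim r(2l)$.
\end{proof}

\subsection{Without Averaging}

A decaying gain suppresses the observation noise. It does not suppress unresolved parts of the signal that vary on the time scale $1/\kappa_N$.

\begin{prop}
\label{p:last}
$\sup_{\calS(r)}\calR(u_N)\gtrsim r(1)$.
\end{prop}

\begin{proof}
Let $c=\min\{1/4,1/(16\kappa)\}$. Suppose first that $cN^a<1$, so that $\kappa_N>c\kappa$. As in \cite{JS}, take the scalar system $M=A=1$, with $W=r(1)$. The noise $\eta_N$ alone contributes $r(1)\kappa_N^2/(1+\kappa_N)^2$ to $\calR(u_N)$, which suffices.

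Otherwise let $\tau=2\lfloor cN^a\rfloor\le N/2$. Then $\tau\kappa_N\ge c\kappa$ and $\sum_{N-\tau<k\le N}\kappa_k\le2\tau\kappa_N\le\frac14$. On $X=\R\times\R^{N+\tau}$, let $M$ fix the first coordinate $x$ and shift the others cyclically, replacing $\zeta_i$ by $\zeta_{i+1}$. Let
\[
A(x,\zeta)=3^{-1/2}\big(x,\ x+\tau^{-1/2}(\zeta_1+\dots+\zeta_\tau)\big),\qquad W=\tfrac13r(1)\,ee^*,\qquad e=(1,0).
\]
Then $\|A\|\le\|A\|_{\rm HS}=1$. The first sensor alone gives $\eps_n\le r(1)/n\le r(n)$, so the system is in $\calS(r)$.

Apply Lemma \ref{l:dual} with $f_N=e$ and all other $f_k=0$. This gives $\calR(u_N)\ge\frac13r(1)\|p_1\|^2$, where
\[
p_k=e-\sum_{j=k}^N\kappa_jB_j^*B_jp_j,\qquad\|p_k\|\le1.
\]
For $k>N-\tau$ we have $\|p_k-e\|\le\frac14$, so the second entry of $B_kp_k$ is at least $3^{-1/2}-\frac14>\frac14$. Now $B_k=AM^k$ reads the coordinates $\zeta_{k+1},\dots,\zeta_{k+\tau}$. If $N<i\le N+\tau/2$, then $\zeta_i$ is read exactly at the times $i-\tau\le k\le N$. There are more than $\tau/2$ of these, and all exceed $N-\tau$. The $\zeta_i$ entry of $p_1$ therefore has magnitude at least $\frac\tau2\cdot\frac{\kappa_N}{4\sqrt{3\tau}}$. Summing over these $i$ gives $\|p_1\|^2\ge(\tau\kappa_N)^2/384\gtrsim1$.
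\end{proof}

\begin{proof}[Proof of Theorem \ref{t:schedule}]
The lower bounds are Propositions \ref{p:small}, \ref{p:large} and \ref{p:last}. For the upper bound, use \eqref{e:upper} with $n=\lfloor N^{\min\{1-a,(1+a)/3\}}\rfloor$. The expression in parentheses there is then at most $1+2/\kappa+2\kappa/(1-a)$.
\end{proof}

\section{Minimax Analysis}
\label{s:minimax}

In both lower bounds, $M$ depends on a Haar distributed orthogonal matrix $U$, while $A$, $\Sigma$, $\gamma$ and $W$ do not. Every realization lies in $\calS(r)$, so it is enough to bound the error averaged over $U$.

\subsection{Without the Adjoint}

We build a system in which the unobserved variables leak into the observed ones, but only after passing through $U$. The Kalman filter undoes $U$. A forward method cannot, and has to wait for the unobserved variables to drain away. A delay line makes this wait long.

\begin{proof}[Proof of Theorem \ref{t:forward}]
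Computing $\bar u_N$ takes at most $2N$ forward runs. By \eqref{e:sqrt}, its error on $\calS(r)$ is at most $14\,r(\lfloor\sqrt N\rfloor)\le28\,r(\sqrt N)$.

For the lower bound, let
\[
\ell=\lceil\sqrt N\rceil,\qquad d=2(N+D),\qquad s=(2\ell)^{-1/2},\qquad c=(1-s^2)^{1/2}.
\]
A state is a list of $\ell$ pairs $v_i=(b_i,x_i)\in\R^d\times\R^d$. With $U$ of size $d\times d$, define
\begin{gather*}
S(b,x)=\big(U(cb+sx),\ -sb+cx\big),\\
M(v_1,\dots,v_\ell)=(Sv_\ell,v_1,\dots,v_{\ell-1}),\qquad A(v_1,\dots,v_\ell)=(b_1,\dots,b_\ell).
\end{gather*}
Both $S$ and $M$ are orthogonal. Each pair circulates through the list and passes through $S$ once every $\ell$ steps.

We first verify \eqref{e:gram}. For each pair, the times $1,\dots,3\ell$ contain two consecutive complete circuits. If the pair equals $(b,x)$ during the first of them, the two circuits contribute
\[
\ell\big(\|b\|^2+\|cb+sx\|^2\big)\ge\ell(1-c)\big(\|b\|^2+\|x\|^2\big)\ge\tfrac14\big(\|b\|^2+\|x\|^2\big).
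\]
Here we used that the quadratic form $\|b\|^2+\|cb+sx\|^2$ has eigenvalues $1\pm c$, and that $1-c\ge s^2/2$. The norm of each pair is conserved, so Lemma \ref{l:member} applies with $L=3\ell$ and $\mu=\frac14$, for every $U$.

Next we show that the data can be produced with $N$ products by $U$. Let $(b_i,x_i)$ now denote the initial pairs, and let $w_i=Ux_i$. The $w_i$ are independent standard Gaussian vectors, independent of $U$. Suppose that we are told all the $b_i$, $w_i$ and $\eta_k$. We claim that after $j$ passages through $S$, the $i$-th pair has the form
\begin{equation}
\label{e:form}
(b,\ h+c^jx_i),
\end{equation}
where $b$ and $h$ can be computed using $j$ products by $U$. This is clear for $j=0$, and
\[
S(b,h+c^jx_i)=\big(U(cb+sh)+sc^jw_i,\ (-sb+ch)+c^{j+1}x_i\big)
\]
gives the induction step. Exactly one pair passes through $S$ at each time, so $N$ products yield $y_1,\dots,y_N$. A forward run of $M$ costs one more product. Thus the whole algorithm can be simulated with $N+D=d/2$ products by $U$.

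By time $N$, the $i$-th pair has made $j\le\lceil N/\ell\rceil\le\ell$ passages, and $c^{2j}\ge(1-\frac1{2\ell})^\ell\ge\frac12$. Let $\hat x$ be the algorithm's estimate of the second entry of \eqref{e:form}. Then $c^{-j}(\hat x-h)$ is an estimate of $x_i=U^*w_i$ of the kind allowed in Lemma \ref{l:haar}. The side information consists of the other $w$'s, the initial $b$'s, the noise and the algorithm's random seed. Hence
\[
\E\|\hat x-h-c^jx_i\|^2\ge c^{2j}\,\frac d2\ge\frac d4.
\]
Summing over the pairs gives $\E\|\hat u_N-\ut_N\|^2\ge\ell d/4=\frac18\dim X$. With the $W$ of Lemma \ref{l:member}, the error averaged over $U$ is at least $r(3\ell)/32\ge r(\sqrt N)/192$.
\end{proof}

\begin{rem}
\label{r:unstable}
Some restriction on the growth of $M$ is needed for any such theory. Given $\lambda>1$, take $\ell=1$, choose $c\in(\lambda^{-1},1)$ and $s=(1-c^2)^{1/2}$, and replace $M$ by $\lambda M$. The last two observations determine the state with bounded mean square error per coordinate, so the Kalman error per coordinate stays bounded. The argument above shows that any algorithm with $D$ forward runs has $\E\|\hat u_N-\ut_N\|^2\ge\frac14(\lambda c)^{2N}\dim X$ when $d\ge2(N+D)$.
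\end{rem}

\subsection{With the Adjoint}

The upper bound applies a classical semi-iterative method, \cite{EHN}, to the normal equations of 4DVAR.

\begin{prop}
\label{p:4dvar}
Under Assumption \ref{a2}, with $\rho\le1$ and $1\le n\le N$, there is an estimate with $\calR(\hat u_N)\le4\eps_n$ that uses at most $2n^{3/2}$ forward and adjoint runs.
\end{prop}

\begin{proof}
We use only the last $n$ observations, so by stationarity we may assume that $N=n$. Let $G=G_{\{1,\dots,n\}}$, whose spectrum lies in $[0,n]$, and let $q=\lceil\sqrt n\rceil$. The formula
\[
\phi(n\sin^2\vartheta)=\Big(\frac{\sin q\vartheta}{q\sin\vartheta}\Big)^2
\]
defines a polynomial of degree $q-1$ with $\phi(0)=1$ and $0\le\phi(\lambda)\le\min\{1,\lambda^{-1}\}$ on $[0,n]$. Markov's polynomial inequality, applied to $\phi-\frac12$, gives $|\phi'|\le(q-1)^2/n\le1$ there. Hence $1-\phi(\lambda)\le\min\{1,\lambda\}$.

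Let $\chi(\lambda)=(1-\phi(\lambda))/\lambda$, $\hat z=\chi(G)\sum_k\gamma^{-1}B_k^*y_k$, and $\hat u_n=T_n\hat z$. The covariance of $\hat z-z$ is $\phi(G)^2+G\chi(G)^2$, and
\[
\phi(\lambda)^2+\lambda\chi(\lambda)^2\le2\min\{1,\lambda^{-1}\}\le4(1+\lambda)^{-1}.
\]
By \eqref{e:PJ}, $\calR(\hat u_n)\le4\eps_n$. If $q=1$ the estimate is zero and costs nothing. Otherwise, forming the sum and applying $T_n$ take $n$ runs each, and each of the $q-2$ applications of $G$ takes $2n$ runs. The total is $2n(q-1)\le2n^{3/2}$.
\end{proof}

The lower bound uses planar rotations through many different angles.

\begin{lem}
\label{l:angles}
Let $K\ge1$ be an integer, $m=4K$, and $\delta_j=(2j-1)\pi/m$ for $1\le j\le m$.
\begin{enumerate}
\item[(a)] There are real numbers $c_j$ with $\sum_j|c_j|\le3$ such that $\phi(0)=\sum_jc_j\phi(\delta_j)$ for every trigonometric polynomial $\phi$ of degree at most $K$.
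\item[(b)] If $L=2\lceil m^{2/3}\rceil$, then $\sum_{k=1}^L\cos^2(k\delta_j+\varphi)\ge\frac12$ for all $j$ and $\varphi$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $F_K\ge0$ be the Fej\'er kernel, with Fourier coefficients $(1-|i|/K)_+$. The de la Vall\'ee Poussin kernel $V=2F_{2K}-F_K$ has degree less than $2K$, and its coefficients equal $1$ for $|i|\le K$. Averaging over the $\delta_j$ computes the mean of any trigonometric polynomial of degree less than $m$. Applying this to $V\phi$, $F_{2K}$ and $F_K$ proves (a), with $c_j=V(\delta_j)/m$.

For (b), write $L=2l$, and let $\delta\in[\pi/m,\pi/2]$ be the distance from $\delta_j$ to $\pi\mathbb Z$. The sum is at least $l-\frac12|\sin(2l\delta)/\sin\delta|$. If $\delta\ge\pi/L$, then $1/\sin\delta\le l$, and the sum is at least $l/2$. Otherwise, use $|\sin(2l\delta)/\sin\delta|\le2l\cos(l\delta)$. The sum is then at least $l(1-\cos l\delta)\ge2l^3\delta^2/\pi^2\ge2$.
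\end{proof}

\begin{prop}
\label{p:adjlower}
For every rate $r$, $N\ge1$ and $D\ge0$, $\calM_{\rm fa}(N,D)\ge\frac1{768}\,r\big((N+D)^{2/3}\big)$.
\end{prop}

\begin{proof}
Apply Lemma \ref{l:angles} with $K=N+D$. Let $p=N+2D+2$ and $d=2p+4$. Let $\Delta$ be the diagonal matrix in which $\delta_j$ is repeated $d_j=d(\lfloor m|c_j|\rfloor+1)$ times. Its size $d'$ satisfies $md\le d'\le4md$. On $X=\R^{d'}\times\R^{d'}$, let $A$ extract the first component, and let
\[
M=\begin{pmatrix}U\cos(\Delta)U^*&U\sin(\Delta)U^*\\-U\sin(\Delta)U^*&U\cos(\Delta)U^*\end{pmatrix}.
\]
By Lemma \ref{l:angles}(b), Lemma \ref{l:member} applies with $\mu=\frac12$ and $L\le8K^{2/3}$.

Write $\ut_0=(Ub,Ux)$ and $\eta_k=U\zeta_k$. Then $b$, $x$ and the $\zeta_k$ are independent standard Gaussian vectors, independent of $U$, and
\[
y_k=U\tilde y_k,\qquad\tilde y_k=\cos(k\Delta)b+\sin(k\Delta)x+\zeta_k.
\]
The second component of $\ut_N$ is $U(\cos(N\Delta)x-\sin(N\Delta)b)$. Let $\hat x$ be the algorithm's estimate of it.

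We claim that, on an extended probability space, there are independent standard Gaussian vectors $g_1,\dots,g_{2D+1}$, independent of $(b,x,\zeta)$, such that
\begin{equation}
\label{e:krylov}
U^*\hat x\in\mathcal V_D.
\end{equation}
Here $\mathcal V_t$ is the span of all $\psi(\Delta)\tilde y_k$ and $\psi(\Delta)g_i$, with $\psi$ a trigonometric polynomial of degree at most $t$. This is a form of the Krylov reduction of \cite{Chewi}. The Gaussian coupling by which we prove it also appears in \cite{Shamir}.

We maintain a $\sigma$-field $\calF$ and an $\calF$-measurable subspace $E$ such that, given $\calF$, $U$ is uniform off $E$. Everything the algorithm has seen will be $\calF$-measurable. Initially $E$ is the span of the $\tilde y_k$, and $\calF$ is generated by $b$, $x$, $\zeta$, the algorithm's seed and $U|_E$. We will always have $\dim E\le N+6D+1<d'$.

An $\calF$-measurable vector $v$ is processed as follows. Write $v=v'+\lambda e$, where $v'\in UE$ and $e\perp UE$ is an $\calF$-measurable unit vector. Given $\calF$, $U^*e$ is uniform on the unit sphere of $E^\perp$. Let $g=R\,U^*e+g'$, where $R^2\sim\chi^2_{\dim E^\perp}$ and the standard Gaussian vector $g'$ in $E$ are drawn using fresh randomness. Given $\calF$, $g$ is standard Gaussian, so it is independent of $\calF$. Replace $E$ by $E+\R g=E+\R U^*e$, and adjoin $g$ to $\calF$. Then $U$ is again conditionally uniform off $E$, and $U^*v$ is an $\calF$-measurable element of $E$.

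We may assume that exactly $D$ runs are made. For a run on $(v_1,v_2)$, process $v_1$ and $v_2$. Then add the four vectors $\cos(\Delta)U^*v_i$, $\sin(\Delta)U^*v_i$ to $E$, and adjoin their images under $U$ to $\calF$. These images determine the result of the run, whether forward or adjoint. By induction, $E\subset\mathcal V_t$ after $t$ runs. Processing $\hat x$ last proves \eqref{e:krylov}.

By \eqref{e:krylov}, the error in the second component is $U$ applied to a vector of the form
\[
\phi(\Delta)x+\sum_h\psi_h(\Delta)h,\qquad\phi(\delta)=\cos(N\delta)-\sum_{k=1}^N\psi_k(\delta)\sin(k\delta).
\]
Here $h$ ranges over the $p$ vectors $b,\zeta_1,\dots,\zeta_N,g_1,\dots,g_{2D+1}$, which are jointly independent of $x$, and the $\psi_k$ have degree at most $D$. The polynomial $\phi$ is random, but it has degree at most $K$, and $\phi(0)=1$.

Restrict all vectors to the $d_j$ coordinates on which $\Delta=\delta_j$, and let $Z_j$ be the squared distance from $x$ to the span of the $h$'s there. Then $Z_j\sim\chi^2_{d_j-p}$. By Lemma \ref{l:angles}(a) and the Cauchy--Schwarz inequality,
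\[
\|\hat u_N-\ut_N\|^2\ge\sum_j\phi(\delta_j)^2Z_j\ge\Big(\sum_j\frac{c_j^2}{Z_j}\Big)^{-1}.
\]
We have $\E Z_j^{-1}=(d_j-p-2)^{-1}\le2/d_j$ and $d_j\ge md|c_j|$. Hence $\E\sum_jc_j^2/Z_j\le6/(md)$, and Jensen's inequality gives
\[
\E\|\hat u_N-\ut_N\|^2\ge\frac{md}6\ge\frac{\dim X}{48}.
\]
With the $W$ of Lemma \ref{l:member}, the error averaged over $U$ is at least $r(L)/96\ge r(K^{2/3})/768$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:adjoint}]
For the upper bound, apply Proposition \ref{p:4dvar} with $n=\lfloor(D/2)^{2/3}\rfloor$. Then $1\le n\le N$ and $n\ge D^{2/3}/4$, so $4\eps_n\le16\,r(D^{2/3})$. For the lower bound, apply Proposition \ref{p:adjlower}, noting that $N+D\le\frac32D$ and $768\cdot(3/2)^{2/3}<2^{10}$.
\end{proof}

\section{Discussion}
\label{s:disc}

The post-processing step of \cite{JS} continues to work when the unknown moves, provided that the average is taken along the flow. On a conservative linear system it makes 3DVAR converge whenever the Kalman filter does. With the gain $k^{-1/2}$, it attains the best worst case rate available without an adjoint. Thus an adjoint does more than save time: for a dimension independent number of model runs, it can reduce the number of observations required from order $n^2$ to order $n$.

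The lower bounds are minimax statements. The hard systems depend on $N$ and $D$, and the algorithms treat $M$ as a black box. A method that exploits known structure, such as spatial locality or time reversibility, may do better on a particular model. Corollary \ref{c:link} gives a class on which a fixed gain loses only a constant factor, although a fixed gain is suboptimal in the worst case. It would be useful to have a single schedule, chosen from the data, that is suited to both situations.

Theorem \ref{t:compare} allows dissipation and model noise, but we have established matching lower bounds only in the conservative case. Remark \ref{r:unstable} shows that adjoint-free methods admit no uniform comparison with the Kalman filter once $M$ is allowed to be unstable. Nonlinear dynamics are not covered by our arguments.

\end{document}
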